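# Worst-Case Limits of Route First-Cluster Second Heuristics for the Traveling Salesman Problem with Drone

Claude

*Autonomous unpublished manuscript*

**Abstract**

A common way to plan deliveries by a truck and a drone is to put the customers in a sequence and then partition that sequence between the two vehicles. We study how good this approach can be, assuming metric travel times, unlimited drone range, and a drone that is between 1 and $\alpha$ times as fast as the truck. Agatz, Bouman and Schmidt proved approximation ratios of $1+\alpha$ for an optimal TSP tour and $2+\alpha$ for a spanning tree tour. We show that both ratios are tight even after their exact partitioning, and the first even after their local search. We then consider the best of all sequences. Its worst-case ratio is exactly $3/2$ for $\alpha=1$ and exactly $\alpha/2$ for every $\alpha\ge5$. For intermediate speeds our bounds do not match and lie between $3/2$ and $5/2$. When drone times are proportional to truck times, a sequence with ratio $\alpha/2+O(\sqrt\alpha)$ can be found in polynomial time.

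## 1 Introduction

A truck that carries a drone can serve two customers at once, provided that the vehicles meet again after each flight. Planning such a tour is the traveling salesman problem with drone (TSP-D). The heuristics of Agatz et al. [2016] first build a route through all customers, then decide which of them the drone serves, and finally modify the route by local search. In their experiments on small instances, the best variant is always within 5% of the optimum.

Their guarantees are much weaker: $1+\alpha$ when the route is an optimal TSP tour and $2+\alpha$ when it comes from a minimum spanning tree (MST), where $\alpha$ is the maximum speed-up of the drone. Both are proved for the solution in which the drone never flies. One might therefore expect better bounds from an analysis of the partitioning step, of the local search, or of a more suitable route. We show that partitioning the two standard routes gains nothing in the worst case, and neither does local search from the optimal tour. For fast drones, a more suitable route gains a factor of about two and no more. Table 1 summarizes the exact results.

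| route that is partitioned | speed | known ratio | exact ratio |
|---|---|---|---|
| MST tour | $\alpha\ge1$ | $\le 2+\alpha$ | $2+\alpha$ |
| optimal TSP tour, with or without local search | $\alpha\ge1$ | $\le 1+\alpha$ | $1+\alpha$ |
| best of all routes | $\alpha=1$ | $\le 2$ | $3/2$ |
| best of all routes | $\alpha\ge5$ | $\le 1+\alpha$ | $\alpha/2$ |

Table 1: Worst-case ratios for metric times, unlimited range and a drone at least as fast as the truck

Under the assumptions of the table, our contributions are: (1) instances showing that the two known guarantees are tight; (2) the exact worst-case ratio of the best route for $\alpha=1$ and $\alpha\ge5$, with bounds for the other speeds; (3) for proportional travel times, a polynomial-time choice of route that is asymptotically best possible as $\alpha$ grows. The second is our main result. It also gives the exact cost, at these speeds, of two frequent modeling assumptions taken together: the truck never revisits a customer, and it never stands still for an entire flight.

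Section 2 discusses earlier work and Section 3 fixes the model. Section 4 contains the lower bounds and Section 5 the upper bounds for the best route. Section 6 gives the polynomial-time construction, and Section 7 lists open questions.

## 2 Related Literature

Route first-cluster second methods for vehicle routing go back at least to Beasley [1983]. Agatz et al. [2016] adapt them to the TSP-D, and we follow the definitions and numbering of that version of their paper. They show with two customers that a truck-only tour can be $1+\alpha$ times the optimum. Exact partitioning solves that example optimally, so it gives no lower bound for their heuristics. Wang et al. [2017] prove related truck-only bounds for several drones.

Murray and Chu [2015] require the truck to visit each customer at most once and the drone to land at a later stop than it left from. The TSP-D permits both revisits and *loops*, that is, flights that return to a waiting truck. The closest work on this difference is by Morandi et al. [2023], who take up a question of Roberti and Ruthmair [2021] on the value of revisits. For one drone with one parcel per flight, they show that forbidding revisits costs a factor of at most 2. Their proof replaces flights by loops, which partitioning a route cannot produce. When loops are forbidden too, the best bound we know of is $1+\alpha$.

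We borrow two further ideas. Reattaching a flight to its nearer end appears in both Agatz et al. [2016] and Morandi et al. [2023]. Euler tours in graphs of large girth were used by Chandra et al. [1999] to construct bad local optima for the TSP. We use them to make a globally optimal TSP tour useless for the drone.

## 3 Problem Definition

There is a depot $v_0$ and there are $N$ customers. Truck times $c$ and drone times $c^d$ are symmetric and satisfy the triangle inequality. Either vehicle may serve any customer, and the drone's range is unlimited. Except in the Appendix, we assume
$$c/\alpha\le c^d\le c \tag{1}$$
for a given $\alpha\ge1$. An instance is *proportional* if $c^d=c/\alpha$.

An *operation* takes both vehicles from a start node $p$ to an end node $q$, possibly with $p=q$. The truck visits any number of *truck nodes* on the way. The drone either stays on the truck or serves one *drone node* $v$, which takes time $c^d(p,v)+c^d(v,q)$. The operation lasts until both have arrived. A solution is a sequence of consecutive operations from $v_0$ to $v_0$ that visits every customer. We write $Z$ for the minimum total time.

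A *route* $\pi$ lists every customer once, with $v_0$ at both ends. A *partition* of $\pi$ cuts it into consecutive segments of at least one edge. Each segment becomes an operation in which at most one interior node is given to the drone. Exact partitioning computes the minimum time $Z(\pi)$ of a partition. We will often use that two consecutive nodes of $\pi$ cannot both be drone nodes.

Call a solution *elementary* if the truck visits no customer twice, it visits the depot only at the start and the end, each remaining customer is a drone node once, and each operation advances the truck along its route. These solutions are precisely the partitions of routes: to recover a route, insert each drone node directly after its launch node. Define
$$Z_{\rm el}=\min_\pi Z(\pi),\qquad \rho(\alpha)=\sup \frac{Z_{\rm el}}{Z},$$
with the supremum over all instances satisfying (1). No heuristic that outputs a partition of a route has a guarantee below $\rho(\alpha)$, whatever its running time. By (1), $\rho$ is nondecreasing.

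## 4 Lower Bounds

We treat the optimal TSP tour in Section 4.1, the MST tour in Section 4.2, and arbitrary routes in Section 4.3.

### 4.1 Starting from an optimal TSP tour

If every customer lies on a shortest path between its two neighbors on the route, then giving it to the drone saves nothing. We construct an optimal tour with this property whose customers can nevertheless be served efficiently from a few hubs.

**Theorem 4.1.** *For all $\alpha\ge1$, $k\ge1$ and $\varepsilon>0$ there is a proportional instance with a unique optimal TSP tour $C$ such that*
$$Z(\pi)\ge c(C)\ge(1+\alpha-\varepsilon)Z$$
*for every route $\pi$ that contains all but at most $k$ edges of $C$.*

*Proof.* Fix $0<\delta\le1/2$ and integers $m\ge1$ and $g>4\alpha k/\delta$. Regular graphs of any degree at least 3 and arbitrarily large girth exist [Erdős and Sachs, 1963]. Let $\Gamma$ be a connected $(4m+2)$-regular graph of girth at least $g$, with $n$ vertices.

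An Euler tour of $\Gamma$ visits each vertex $2m+1$ times. These visits are the nodes of our instance, and $C$ is their cyclic order. The visits to one vertex form a *group*. In each group we assign radius $r=\delta$ to one node, the *hub*, radius 1 to $m$ nodes, and radius $\alpha$ to the other $m$. One hub is the depot.

Let $G$ consist of the edges $xy$ of $C$, with length $r_x+r_y$, and a spoke of length $r_x+2\delta$ from each non-hub $x$ to its hub. Denote these lengths by $\ell$; they are all at most $2\alpha$. Let $c$ be the shortest-path metric of $G$.

We have $c(x,y)\ge r_x+r_y$, with equality exactly on the edges of $C$. So $C$ is the unique optimal tour, and $c(C)\ge2m(1+\alpha)n$.

The hubs of adjacent vertices of $\Gamma$ are at distance at most $6\alpha$, so the truck can tour all hubs in time $12\alpha n$. At each hub we perform $m$ operations that return to it. In each, the truck serves a node of radius 1 and the drone a node of radius $\alpha$. Hence
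$$\frac{c(C)}{Z}\ge\frac{2m(1+\alpha)}{m(2+4\delta)+12\alpha},$$
which is at least $1+\alpha-\varepsilon$ for small $\delta$ and large $m$.

The spokes form a forest, and contracting them turns $G$ into $\Gamma$. Thus every cycle of $G$ contains at least $g$ edges of $C$ and has length at least $2\delta g>8\alpha k$. In particular, two consecutive edges of $C$ form a shortest path.

Now take any partition of $\pi$. Each leg of the truck spans one or two edges of $\pi$. Replace every leg by a shortest path in $G$, following $C$ whenever all the spanned edges belong to $C$. This gives a closed walk $W$ whose length is the driving time. Let $U$ be the set of edges of $C$ that $W$ does not use. Such an edge is either absent from $\pi$ or shares a leg with an edge outside $C$. So $|U|\le2k$ and $\ell(U)\le4\alpha k$.

If $U$ is empty, then $\ell(W)\ge c(C)$. Otherwise, let $X$ be the set of edges whose multiplicities in $W$ and $C$ have different parity. It contains $U$ and has even degree at every node, so it contains a cycle. Every edge of $X\setminus U$ occurs at least once more in $W$ than in $C$, and only the edges of $U$ occur less often. Therefore
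$$\ell(W)-c(C)\ge\ell(X)-2\ell(U)>0. \qquad\square$$

On this instance every partition of $C$ takes time exactly $c(C)$. The three local moves of Agatz et al. [2016] change at most four edges and are accepted only if they strictly improve the solution. Taking $k=4$, all their heuristics that start from an optimal TSP tour have worst-case ratio exactly $1+\alpha$.

### 4.2 Starting from a minimum spanning tree

**Theorem 4.2.** *For all $\alpha\ge1$ and $\varepsilon>0$ there is a proportional instance with a unique MST such that $Z(\pi)\ge(2+\alpha-\varepsilon)Z$ for every depth-first preorder $\pi$ of that tree from the depot.*

*Proof.* Let $m$ be a large integer, $m'=\lfloor\alpha m\rfloor$ and $\delta=1/m$. The nodes are $s_0=v_0$, $s_1,\dots,s_{2m^2}$ and $u_1,\dots,u_{m^2}$. Define a tree $T$ as follows:

- The parent of $s_j$ is $s_{j-2m}$, or $v_0$ if $j\le2m$. The edge has length 1.
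- The parent of $u_i$ is $u_{i-m'}$, or $v_0$ if $i\le m'$. The edge has length $\alpha$.

So $T$ consists of $2m+m'$ paths leaving the depot. Add the edges $s_{j-1}s_j$ of length $1+\delta$, and the edges $u_is_{2i-2}$ and $u_is_{2i}$ of length $\alpha(1+\delta)$, unless they are already present. Let $c$ be the shortest-path metric. Each added edge is strictly longest on the cycle it closes with $T$. Hence $T$ is the unique MST of the graph, and thus of its metric.

For $i=1,\dots,m^2$, let the truck drive $s_{2i-2},s_{2i-1},s_{2i}$ while the drone serves $u_i$. Then return along $T$. This shows $Z\le2(1+\delta)m^2+m$.

Give $s_j$ the height $j/(2m)$ and $u_i$ the height $i/m$. Along any edge the height changes by at most the length of the edge. A preorder lists the paths of $T$ one after another, each from the depot outward. In any partition the truck keeps one of the first two customers of each path, at height at most $2\alpha$. It also keeps one of the last two, at height at least $m-4\alpha+2\alpha=m-2\alpha$. It must therefore climb and descend once per path, so
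$$Z(\pi)\ge2(2m+m')(m-4\alpha).$$
The ratio of the two bounds tends to $2+\alpha$. $\square$

### 4.3 Starting from any route

In a *star* with radii $r_v$, the depot has radius 0 and distinct nodes $u,v$ are at distance $r_u+r_v$.

**Theorem 4.3.** *For all $\alpha\ge1$,*
$$\rho(\alpha)\ge\max\Big\{\frac\alpha2,\;2-\frac1{\lfloor\alpha\rfloor+1}\Big\}.$$
*The first bound already holds for proportional instances. For proportional instances with $\alpha=2$, the supremum of $Z_{\rm el}/Z$ is at least $3/2$.*

*Proof.* Take a proportional star with an even number $N$ of customers of radius 1. Loops at the depot give $Z\le2N/\alpha$. In a partition the truck serves at least $N/2$ customers, so $Z_{\rm el}\ge N$.

For the other claims, let $c$ be a star with $k$ customers of radius 1 and $k$ of radius $\alpha$. With either of the drone metrics below, the truck can serve a near customer while the drone serves a far one, so $Z\le2k$.

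First let $c^d$ be the star in which all customers have radius 1, and let $k=\lfloor\alpha\rfloor+1$. An elementary solution launches at most one flight from the depot and lands at most one there. So $f$ flights take time at least $4f-2$. If $f<k$, the truck serves at least $k+1$ customers and needs time at least $2k+2\alpha\ge4k-2$. In either case $Z_{\rm el}\ge4k-2$.

Finally let $\alpha=2$ and $c^d=c/2$. Consider an operation of an elementary solution, with ends $p,q$ and drone node $v$; put $r_v=0$ if there is none. Let $I$ be the sum of the radii of its truck nodes, and give it the price $(r_p+r_q)/2+r_v+I$. The prices sum to $3k$. If $I=0$, the operation lasts at least its price. If $I\ge1$, its driving time minus its price is
$$(r_p+r_q)/2+I-r_v\ge(r_p+r_q)/2-1.$$
This is nonnegative apart from a loss of at most $1/2$ for each end at the depot. Hence $Z_{\rm el}\ge3k-1$, and we let $k$ grow. $\square$

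The last claim concerns the default speed in the experiments of Agatz et al. [2016]. At that speed, even a search over all routes can miss the optimum by nearly 50%.

## 5 Upper Bounds for the Best Route

The bound $\alpha/2$ came from an instance whose optimal truck never moves. We now show that for $\alpha\ge5$ no instance is worse. We turn an optimal solution into two elementary solutions and bound their average time. Section 5.1 sets up this argument and gives the ratio $1+\alpha/2$. Section 5.2 removes the additive 1.

### 5.1 Plans and blocks

A *step* from $p$ to $q$ consists of a truck walk and a drone walk from $p$ to $q$, where a walk may be a single node. Its cost is the larger of the two travel times. A step may be *loaded* with one customer on its drone walk. A *ride* is an unloaded step whose two walks coincide. By (1), it costs its truck time. A sequence of steps *covers* the nodes on its truck walks and the customers with which its steps are loaded.

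Consecutive steps meet at *junctions*, some of which we *mark* as meeting points. Writing F for each loaded step and M for each mark gives a *word*. A *plan* is a closed sequence of steps such that

- it covers all customers and has a junction at the depot;
- no node is marked twice;
- no two letters F are cyclically adjacent in its word.

**Lemma 5.1.** *A plan can be converted in polynomial time into an elementary solution whose time is at most the total cost of its steps.*

*Proof.* Mark the depot if it is unmarked, and start the plan at that mark. Unload every step whose customer lies on a truck walk, and keep only one loaded step for each other customer. The marks cut the plan into pieces, each with at most one loaded step.

Shortcut the closed walk of the truck so that each of its nodes occurs once, retaining the marked occurrences. Each piece becomes an operation. If it has a loaded step, the drone flies directly from its first mark to that customer and on to its second mark. The result is elementary. By the triangle inequality, the travel time of each vehicle in a piece is at most the sum of the costs of its steps. $\square$

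A *block* from $p$ to $q$ consists of two *versions*. Each is a sequence of steps from $p$ to $q$ with marks on distinct nodes, possibly at its ends. Both words must alternate, and each must arise from the other by exchanging F and M. Empty words are allowed. A block covers the nodes that both versions cover, and its *weight* is the sum of their costs. Since travel times are symmetric, a block can be reversed.

**Lemma 5.2.** *Consider a closed sequence of blocks that starts at a node $h^*$, has the depot as an end of some block, and covers all customers. Suppose that no node is marked in two different blocks. If no block marks $h^*$, or if all words have even length, then $Z_{\rm el}$ is at most half the total weight.*

*Proof.* Choose the versions one by one so that they spell FMFM…. The remaining versions then spell MFMF…. In either sequence, two letters F can be adjacent only where the end meets the beginning. This does not happen if the length is even, and otherwise we mark $h^*$ there. We obtain two plans whose costs sum to the total weight. Apply Lemma 5.1 to the cheaper one. $\square$

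Fix an optimal solution, and call the start and end nodes of its operations *hubs*. By shortcutting, we may assume that hubs never occur as truck nodes or drone nodes, and that every other customer occurs exactly once.

An operation of time $t$ without a drone node gives a *ride block*, with two identical versions and weight $2t$. An operation of time $t$ with drone node $v$ gives a *basic block*:

- Version F is the operation itself, as one loaded step.
- Version M rides along the truck's path and makes a round trip to $v$ from the end that is nearer to $v$ in $c^d$. It marks $v$.

That end is within drone time $t/2$ of $v$, so the round trip costs at most $\alpha t$ and the weight is at most $(2+\alpha)t$. If the operation has no truck node, version M can instead ride from the start node through $v$ to the end node. The weight is then at most $(1+\alpha)t$.

**Theorem 5.1.** *For all $\alpha\ge1$ we have $\rho(\alpha)\le1+\alpha/2$. In particular, $\rho(1)=3/2$.*

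*Proof.* Replace each operation by its ride block or basic block, and apply Lemma 5.2 with $h^*=v_0$. The lower bound for $\alpha=1$ is in Theorem 4.3. $\square$

### 5.2 The exact ratio for fast drones

To reach $\alpha/2$ we need an average weight of $\alpha$ per unit of time. Basic blocks exceed this, but they never use the hubs as meeting points. We arrange that the operations still needing basic blocks form a forest, and pay for them by using the hubs along a heavier forest.

**Theorem 5.2.** *For all $\alpha\ge3$,*
$$\rho(\alpha)\le\max\Big\{\frac\alpha2,\frac{\alpha+5}4\Big\}.$$
*In particular, $\rho(\alpha)=\alpha/2$ for all $\alpha\ge5$.*

*Proof.* Put
$$A=\max\{4,\alpha-1\},\qquad B=\frac{A+\alpha+1}2=\max\Big\{\alpha,\frac{\alpha+5}2\Big\}.$$
Then $(\alpha+3)/2\le A\le\alpha+1$ and $B\ge\max\{4,\alpha\}$. We will construct blocks of total weight at most $BZ$, using repeatedly that
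$$(1+\alpha)x+2y\le\frac{\alpha+3}2(x+y)\qquad\text{for }0\le x\le y. \tag{2}$$

*Two forests.* Regard the operations as the edges of an undirected multigraph on the hubs, weighted by their times $t$. It is connected and all its degrees are even. Call an operation *bare* if it has a drone node but no truck node. Let $T$ be a maximum-weight spanning forest of the subgraph formed by all hubs and the bare operations.

Among the bare operations outside $T$, repeatedly delete a cycle, including cycles of one or two edges, until a forest $J$ remains. By the choice of $T$,
$$t(J)\le t(T). \tag{3}$$
The whole multigraph still has even degrees. It is still connected, because $T$ joins the ends of every deleted edge.

*Spikes.* Attach the drone node $a$ of each deleted operation to the end $h$ that is nearer in $c^d$. We call $a$ a *spike* at $h$, of size $2c^d(h,a)$. This size is at most the time of the deleted operation. The size of a remaining operation is its time, so all sizes sum to at most $Z$.

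At each hub $h$, pair the spikes arbitrarily, leaving at most one over. Let $\tau_h$ be the size of the leftover spike, or 0 if there is none. Let $h^*$ minimize $\tau_h$. Root its component of $T$ at $h^*$, and root the other components arbitrarily.

*Blocks.* Every remaining operation and every spike goes into exactly one of the following blocks.

(a) An operation without a drone node gives its ride block, of weight $2t$.

(b) Consider an operation from $p$ to $q$ with drone node $v$ and a truck node $s$. Let $x$ and $y$ be the driving times before and after $s$, so that $x+y\le t$. In version FM, the truck follows its path to $s$ while the drone flies $p,v,q,s$. We mark $s$ and ride along the rest of the path. This costs at most $t+2y$. Version MF is the mirror image and costs at most $t+2x$. The weight is at most $4t$.

(c) Consider a pair of spikes $a,b$ at $h$, of sizes $x\le y$. In version FM, the truck drives from $h$ to $a$ while the drone flies $h,b,h,a$, loaded with $b$. We mark $a$ and ride back to $h$. Version MF is the reverse. Each version costs at most $\max\{\alpha x/2,\,y+x/2\}+\alpha x/2$. By (2) and $\alpha\ge3$, the weight is at most
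$$\max\{2\alpha x,\;(1+\alpha)x+2y\}\le\alpha(x+y).$$

(d) An operation in $J$ gives its basic block, of weight at most $(1+\alpha)t$.

(e) Consider an operation in $T$, of time $t$ and with drone node $v$, between a hub $h$ and its parent $p$. We combine it with the leftover spike of $h$ into a block from $p$ to $h$ of weight at most $A(t+\tau)$, where $\tau=\tau_h$.

Suppose first that there is no leftover spike. Version FM performs the operation and marks $h$. Version MF rides to $h$, marks $h$, and ends with a step in which the truck stays at $h$ and the drone flies $h,v,h$. The weight is at most $t+3t\le At$.

Now suppose that there is a leftover spike $a$. Version FMF performs the operation, marks $h$, and lets the drone fly $h,a,h$. It costs $t+\tau$. Version MFM depends on the sizes.

- If $\tau\le t$, ride to $h$ and mark it. Let the truck drive to $a$ while the drone flies $h,v,h,a$, loaded with $v$. Mark $a$ and ride back. This costs at most $t+\max\{\alpha\tau/2,\,2t+\tau/2\}+\alpha\tau/2$. By (2), the weight is at most
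$$\max\Big\{2t+(1+\alpha)\tau,\;4t+\frac{\alpha+3}2\tau\Big\}\le A(t+\tau).$$
- If $\tau>t$, ride from $p$ to $v$ and mark $v$. Let the truck drive to $h$ while the drone flies $v,h,a,h$, loaded with $a$. Mark $h$. This costs at most $c(p,v)+c(v,h)+\tau\le\alpha t+\tau$. By (2), the weight is at most $(1+\alpha)t+2\tau\le A(t+\tau)$.

(f) Consider a leftover spike $a$ at a root $h\ne h^*$. Both versions consist of the flight $h,a,h$, with $h$ marked after it in one and before it in the other. The weight is $2\tau_h\le A\tau_h$.

(g) Treat a leftover spike at $h^*$ as a bare operation from $h^*$ to itself. Its basic block has weight at most $(1+\alpha)\tau_{h^*}$.

*Assembling the blocks.* Arrange the blocks along an Euler tour of the remaining multigraph starting at $h^*$, inserting those of types (c), (f) and (g) at their hubs. They cover all customers. A non-hub is marked only in the block it belongs to. A hub is marked only in its own block of type (e) or (f), and $h^*$ is not marked. So Lemma 5.2 applies.

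Suppose that there are at least two hubs, and put
$$X=t(T)+\sum_{h\ne h^*}\tau_h,\qquad Y=t(J)+\tau_{h^*}.$$
By (3) and the choice of $h^*$, we have $Y\le X$. Since $A\le1+\alpha$, the blocks of types (d)–(g) weigh at most
$$AX+(1+\alpha)Y\le B(X+Y).$$
Each block of type (a), (b) or (c) weighs at most $B$ times its size. The total weight is therefore at most $BZ$.

If the depot is the only hub, then $T$ and $J$ are empty. In this case we use (f) instead of (g) for its leftover spike. All words now have even length, so Lemma 5.2 still applies, and every block weighs at most $B$ times its size.

In both cases $Z_{\rm el}\le BZ/2$. For $\alpha\ge5$ we have $B=\alpha$, and Theorem 4.3 gives equality. $\square$

Since the lower bound $\alpha/2$ uses a proportional instance, the ratio for $\alpha\ge5$ is also exact within that class. Monotonicity gives $\rho(\alpha)\le2$ for $\alpha\le3$. Table 2 collects the resulting values.

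| $\alpha$ | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| lower bound | 3/2 | 5/3 | 7/4 | 2 | $\alpha/2$ |
| upper bound | 3/2 | 2 | 2 | 9/4 | $\alpha/2$ |
| previous upper bound | 2 | 3 | 4 | 5 | $1+\alpha$ |

Table 2: Bounds on $\rho(\alpha)$

## 6 A Heuristic with Asymptotically Optimal Ratio

The proof of Theorem 5.2 starts from an optimal solution. For proportional instances we can obtain the same leading term without knowing one. We use the following result on the rent-or-buy problem [Swamy and Kumar, 2004]. Given a metric $c$, a root and $\lambda\ge1$, one can find in polynomial time a tree $T$ containing the root that minimizes $\lambda c(T)+\sum_v c(v,T)$ within a factor of 5. Here $c(v,T)$ is the distance from $v$ to the nearest node of $T$.

**Theorem 6.1.** *For proportional instances with $\alpha\ge2$, a route $\pi$ with $Z(\pi)\le(\alpha/2+O(\sqrt\alpha))Z$ can be found in polynomial time.*

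*Proof.* Let $R$ be the truck's walk in an optimal solution. A drone node of an operation of time $t$ is within truck time $\alpha t/2$ of one of its ends. So
$$c(R)\le Z,\qquad \sum_v c(v,R)\le\alpha Z/2. \tag{4}$$
Taking $\lambda=\alpha/2$, we find a tree $T$ containing $v_0$ with $c(T)\le10Z$ and $\sum_vc(v,T)\le5\alpha Z$.

We will construct a closed walk $W$ through the depot and give each customer outside $W$ its own partner on $W$. Ride along $W$, mark one occurrence of each partner, and follow that mark by a drone round trip to its customer. This is a plan. By Lemma 5.1, it suffices to bound $c(W)$ plus the time of the round trips.

If $N$ is odd, make the depot the partner of one customer $v$. This costs $2c^d(v_0,v)\le Z$. Let $n$ be the even number of remaining customers, and let $K=\lceil\sqrt\alpha\rceil$.

Suppose $n<2K$. By (4), their distances to the depot have sum $S\le(\alpha/2+K)Z$. Let $W$ visit the nearer half by round trips from the depot, and pair the two halves arbitrarily. This costs at most $S+2S/\alpha$, as required.

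Suppose $n\ge2K$. Shortcut the MST tour to a cycle on these customers. Its length $L$ is at most $(2+\alpha)Z$ [Agatz et al., 2016, Theorem 4.2]. Write $n/2$ as a sum of integers $K_j\in[K,2K)$. Starting at a uniformly random position, cut the cycle into runs of $K_1,K_1,K_2,K_2,\dots$ customers. The truck drives the first run of each pair, and the $i$th customer of that run is the partner of the $i$th customer of the second run.

Connect both ends of each truck run to their nearest nodes in $T$. Add $T$ itself, duplicating a subset of its edges to make all degrees even. Let $W$ be an Euler tour of the result. The expected costs are at most

- $L/2$ for the truck runs;
- $5\alpha Z/K$ for the connections, since there are at most $n/K$ ends and each is uniformly distributed;
- $20Z$ for the tree edges;
- $\frac2\alpha\sum_jK_j^2\,\frac Ln\le 2KL/\alpha$ for the round trips.

Their sum is $(\alpha/2+O(\sqrt\alpha))Z$. Trying all $n$ starting positions makes the algorithm deterministic. $\square$

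By Theorem 4.3, the leading term cannot be improved. The lower-order terms are large, so this guarantee beats $2+\alpha$ only at speeds well beyond practical values.

## 7 Conclusions

The guarantees $1+\alpha$ and $2+\alpha$ cannot be improved by analyzing the partitioning step. For a drone that is never slower than the truck and $\alpha\ge5$, the best route lowers the ratio to exactly $\alpha/2$. A guarantee that grows more slowly than linearly in $\alpha$ therefore requires solutions with loops or revisits.

We have not determined $\rho(\alpha)$ for $1<\alpha<5$. Our bounds place the speed from which $\rho(\alpha)=\alpha/2$ holds between $7/2$ and 5. Theorem 4.2 also leaves open whether local search improves the ratio of the MST tour. Finally, our instances use general metrics, and the two standard routes may have better ratios in the Euclidean plane.

## Appendix

### Drones that can be slower than the truck

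The bound $1+\alpha$ of Agatz et al. [2016] also holds without the assumption $c^d\le c$. In that setting no choice of route improves it, so Section 5 does need the assumption.

**Observation A.1.** *If only $c\le\alpha c^d$ is required, then the supremum of $Z_{\rm el}/Z$ is $1+\alpha$ for every $\alpha\ge1$.*

*Proof.* Let $c$ be the metric of a tree in which a customer $h$ is joined to the depot, a customer $s$ and a customer $b$ by edges of lengths $\varepsilon$, 1 and $\alpha$. Put $c^d(h,b)=1$, and let all other drone times equal a large number $\Lambda$.

Drive to $h$, serve $s$ by truck and $b$ by drone in one operation that returns to $h$, and drive back. This gives $Z\le2+2\varepsilon$. Every flight in an elementary solution uses an edge of time $\Lambda$. So the best elementary solution uses only the truck and takes time $2+2\alpha+2\varepsilon$. Now let $\varepsilon$ tend to zero. $\square$
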